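# Exchange Cuts for Two-Stage Chance-Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimality cuts for two-stage chance-constrained linear programs with equally likely scenarios, with or without recovery. We extend the cut of Liu, Küçükyavuz and Luedtke to a hierarchy of *exchange cuts*. Order one contains their cut, together with cuts that dominate it and need no further subproblems. For a bounded first-stage region, we prove that the hierarchy approaches the convex hull as the order $r$ grows. Under complete recourse, every valid optimality cut becomes a cut of order $r$ when the coefficient of each binary variable is weakened by $L\rho/\sqrt{r+1}$, where $L$ is a Lipschitz constant and $\rho$ is the radius of the region. Without complete recourse, we give a separation algorithm, polynomial for fixed $r$, that either cuts off a given point or certifies that it is a mixture of solutions whose expected excess cost and infeasibility are $O(1/\sqrt r)$. Under Gap-ETH, the exponent of the running time needed for a given accuracy is optimal up to a constant factor.

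**Keywords** two-stage stochastic programming · chance constraints · Benders decomposition · cutting planes · convex hull

## 1 Introduction

Chance-constrained programs, which go back to Charnes et al. [9], allow a plan to fail in a small fraction of the scenarios. With finitely many scenarios they can be written as mixed-integer programs, but the linear relaxations are weak. Luedtke et al. [17] and Küçükyavuz [13] strengthen them with mixing inequalities, and Luedtke [16] turns these into feasibility cuts for problems with recourse. Xie and Ahmed [21] study the closure of the related quantile cuts. Ahmed et al. [1] obtain bounds by relaxing nonanticipativity. Recent additions include the inequalities of Cattaruzza et al. [7] and Davarnia and Rahimian [10], and the intersection cuts of Pathy and Rahimian [18]. These works concern the feasible region. Küçükyavuz and Jiang [14] survey the area.

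Less is known when the recourse actions have a cost, so that a decomposition algorithm also needs optimality cuts. Zeng et al. [23] use bilinear cuts, which are then linearized. Liu et al. [15] introduce a model in which the discarded scenarios pay for a recovery action, and they derive cuts without big-$M$ terms. Their main inequality [15, Theorem 1] starts from a reference set of scenarios and, when a scenario leaves the set, passes its multiplier to one that enters. To our knowledge, no efficiently separable class of optimality cuts for this model is known to approximate the convex hull.

In this paper we construct such a class by letting the multipliers depend on up to $r$ exchanges drawn at random. Let $m$ be the number of equally likely scenarios and $\epsilon$ the fraction discarded. Order one contains and strengthens the cut of [15] (Corollary 1). For a first-stage region of radius $\rho$ and second-stage costs with Lipschitz constant $L$, we prove the following.

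- Under complete recourse, a linear program with $m^{O(r)}$ scenario blocks reproduces every valid optimality cut up to $L\rho/\sqrt{r+1}$ in each binary coefficient. Its optimality gap is at most $2\epsilon L\rho/\sqrt{r+1}$ (Theorem 2). All the cuts of [15], together with all Lagrangian and linearized bilinear cuts, can leave a gap of $\epsilon(1-\epsilon)L\rho-1/m$ (Example 2).
- Without complete recourse, the same rate holds with approximate feasibility (Theorem 3). Under an error bound, it holds for the distance to the convex hull itself (Corollary 2).
- Under the Gap Exponential Time Hypothesis (Gap-ETH), no method attains the accuracy of Theorem 2 with a running time whose exponent is $o(r)$ (Proposition 1).

The bounds depend on the dimension and on $m$ only through $L$, $\rho$ and, in Corollary 2, the error-bound constant.

We use several known ideas. Our formulations combine disjunctive programming [3] with the product variables of Sherali and Adams [20], and the mean-zero terms in our cuts resemble the penalties of Brown et al. [6]. The variance argument adapts the conditioning technique of Barak et al. [4] and Raghavendra and Tan [19]. Related arguments give hierarchies for bilinear optimization [5, 22], with constants that depend on the dimensions or shapes of the sets. Branching on the first enforced scenario in a sorted list comes from [13], and sorting by distance to a trial point is in the spirit of core-set algorithms [2].

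In §2 we state the model. In §3 we derive the cuts, bound their strength and give the separation algorithm. In §4 we compare them with earlier cuts and prove the lower bound. We conclude in §5.

## 2 Mathematical Model

Let $X\subseteq\mathbb R^n$ be a polyhedron and $K=\{1,\dots,m\}$ a set of scenarios. The normal and recovery costs of scenario $k$ are
$$
f_k(x)=\min_{y\ge0}\{q_k^\top y: T_kx+W_ky\ge h_k\},\qquad
\bar f_k(x)=\min_{y\ge0}\{\bar q_k^\top y: \bar T_kx+\bar W_ky\ge \bar h_k\},
$$
where $q_k,\bar q_k\ge0$. A problem without recovery has $\bar f_k\equiv0$. Let $P_k=\{x\in X:f_k(x)<\infty\}$. We say that recourse is *complete* if $P_k=X$ for all $k$.

The variable $z_k$ equals one when scenario $k$ is sent to recovery. Fix $1\le p<m$, and let $\epsilon=p/m$ and $\mathcal Y=\{z\in\{0,1\}^m:\sum_kz_k=p\}$. As in [15, §3], the problem is
$$
\min\{c^\top x+\theta:(x,z,\theta)\in Z\},\tag{1}
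$$
where $Z$ is the set of $(x,z,\theta)\in X\times\mathcal Y\times\mathbb R$ such that $x\in P_k$ whenever $z_k=0$, and
$$
m\theta\ge\sum_{k:z_k=0}f_k(x)+\sum_{k:z_k=1}\bar f_k(x).
$$
An *optimality cut* is an inequality $m\theta\ge A(x,z)$ with $A$ affine. We make the following assumptions.

**A1:** The scenarios are equally likely, $Z$ and all $P_k$ are nonempty, and each $\bar f_k$ is finite on $X$.

**A2:** $X$ lies in a Euclidean ball of radius $\rho>0$. We translate its center to the origin.

Assumption **A2** is not used in §3.1. In statements about running time, all data, including the ball, are rational.

Let $\Pi_k$ and $\bar\Pi_k$ be the sets of dual extreme points of the two second-stage problems. Both contain $0$. The function $g_k(x)=\max_{\pi\in\Pi_k}\pi^\top(h_k-T_kx)$ is finite everywhere and equals $f_k$ on $P_k$. Define
$$
F(x,z)=\sum_{k\in K}\big((1-z_k)g_k(x)+z_k\bar f_k(x)\big).
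$$
Let $L$ be an upper bound on $\|T_k^\top\pi-\bar T_k^\top\bar\pi\|$ over all $k$, $\pi\in\Pi_k$ and $\bar\pi\in\bar\Pi_k$. Taking $\pi=0$ or $\bar\pi=0$ shows that $g_k$ and $\bar f_k$ are $L$-Lipschitz on $X$.

## 3 Optimality cuts and their separation

We use the single-scenario subproblems of [15]:
$$
v_k(\beta)=\min_{x\in P_k}\{f_k(x)+\beta^\top x\},\qquad \bar v_k(\beta)=\min_{x\in X}\{\bar f_k(x)+\beta^\top x\}.
$$
For any slopes $\beta_k,\bar\beta_k\in\mathbb R^n$ at which these values are finite, every point of $Z$ satisfies $m\theta\ge B(x,z)$, where
$$
B(x,z)=\sum_{k\in K}\Big((1-z_k)\big(v_k(\beta_k)-\beta_k^\top x\big)+z_k\big(\bar v_k(\bar\beta_k)-\bar\beta_k^\top x\big)\Big).\tag{2}
$$
If $\beta_k=\bar\beta_k$ for all $k$, then $B$ is affine, and we call the inequality a *Lagrangian cut*. These cuts dominate those of [15, Corollary 1].

Fix a reference set $S\subset K$ with $|S|=m-p$, and let $\bar S=K\setminus S$. Define
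$$
\delta_k(z)=z_k\ \ (k\in S),\qquad \delta_k(z)=1-z_k\ \ (k\in\bar S),\qquad \Delta(z)=\sum_{k\in K}\delta_k(z).
$$
Thus $\delta_k=1$ when scenario $k$ has changed its mode, and $\Delta$ vanishes at the reference solution.

For $i\in S$, choose $\pi_i\in\Pi_i$ and let $(b_i,\alpha_i)=(\pi_i^\top h_i,T_i^\top\pi_i)$. For $j\in\bar S$, define $(b_j,\alpha_j)$ in the same way from the recovery problem. Write $a_k(x)=b_k-\alpha_k^\top x$. Provided that the values involved are finite, Theorem 1 of [15] states that
$$
m\theta\ge\sum_{k\in K}a_k(x)+\sum_{i\in S}\Big(\min_{j\in\bar S}v_j(\alpha_i)-b_i\Big)\delta_i(z)+\sum_{j\in\bar S}\Big(\min_{i\in S}\bar v_i(\alpha_j)-b_j\Big)\delta_j(z)\tag{3}
$$
is valid for $Z$.

### 3.1 Exchange cuts

Our cuts are indexed by trees. The root has one child for each number of exchanges $t\in\{0,\dots,\min(p,m-p)\}$. Every node $\nu$ other than the root carries a polytope $Y_\nu$, a set $N_\nu$ of undrawn scenarios, and a number $s_\nu$ of undrawn exchanges. For the child $t$ of the root,
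$$
Y_\nu=\Big\{z\in[0,1]^m:\sum_{i\in S}\delta_i(z)=\sum_{j\in\bar S}\delta_j(z)=t\Big\},\qquad N_\nu=K,\qquad s_\nu=t.
$$
Each node other than the root is a leaf or is of one of two types.

- An *exchange node* must have $s_\nu\ge1$. It has a child for each pair $(i,j)\in(S\cap N_\nu)\times(\bar S\cap N_\nu)$. The child adds the equations $\delta_i=\delta_j=1$, removes $i$ and $j$ from $N_\nu$, and lowers $s_\nu$ by one.
- A *list node* carries an ordering of $K$. It has a child for each of the first $p+1$ scenarios $k$. The child adds $z_k=0$ and $z_{k'}=1$ for all $k'$ before $k$. It inherits $N_\nu$ and $s_\nu$.

Children with an empty polytope are deleted. Each $Y_\nu$ is a face of a product of two hypersimplices, so its vertices lie in $\mathcal Y$. On $Y_\nu$, the $\delta_k$ sum to $s_\nu$ over $S\cap N_\nu$ and also over $\bar S\cap N_\nu$. If $s_\nu=0$, then $Y_\nu$ is a single point.

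A tree has *order $r$* if every path contains at most $r$ nodes of each type. Such a tree has at most $m^{3r+1}$ leaves. Let $\mathcal E_r$ be the tree without list nodes in which every path makes $\min(r,t)$ exchanges.

Choose an affine function $\psi_{\nu k}(x)$ for each exchange node $\nu$ and each $k\in N_\nu$. For a leaf $\ell$, define
$$
M_\ell(x,z)=\sum_\nu\Big(\sum_{k\in N_\nu}\delta_k(z)\psi_{\nu k}(x)-s_\nu\big(\psi_{\nu i}(x)+\psi_{\nu j}(x)\big)\Big).
$$
The outer sum is over the exchange nodes on the path to $\ell$, and $(i,j)$ is the child of $\nu$ on that path.

**Theorem 1** *Let $\mathcal T$ be a tree and $A$ an affine function. Suppose that there are functions $\psi_{\nu k}$ and, for each leaf $\ell$, a function $B_\ell$ of the form (2) such that*
$$
A(x,z)\le B_\ell(x,z)+M_\ell(x,z)\qquad\text{for all }x\in\mathbb R^n,\ z\in Y_\ell.\tag{4}
$$
*Then $m\theta\ge A(x,z)$ is valid for $Z$.*

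*Proof* Let $(x,z,\theta)\in Z$, and walk down the tree as follows. At the root, take the child $t=\Delta(z)/2$. At a list node, take the first scenario with $z_k=0$. At an exchange node, take uniformly at random one of the $s_\nu^2$ pairs with $\delta_i(z)=\delta_j(z)=1$. The walk ends at a random leaf $\ell$ with $z\in Y_\ell$.

Given that the walk reaches an exchange node $\nu$, each $k\in N_\nu$ belongs to the chosen pair with probability $\delta_k(z)/s_\nu$. Hence the term of $\nu$ in $M_\ell(x,z)$ has conditional mean zero, and $\mathbb E M_\ell(x,z)=0$. Therefore
$$m\theta\ge\mathbb E B_\ell(x,z)=\mathbb E[B_\ell(x,z)+M_\ell(x,z)]\ge A(x,z).\qquad\square$$

We call such an inequality a *$\mathcal T$-cut*, or an *exchange cut of order $r$* if $\mathcal T$ has order $r$. Lagrangian cuts have order zero. Order one already improves on (3).

**Corollary 1** *Let $\gamma,\bar\gamma\in\mathbb R^m$ satisfy*
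$$
\gamma_i+\gamma_j\le v_j(\alpha_i)-b_i,\qquad \bar\gamma_i+\bar\gamma_j\le\bar v_i(\alpha_j)-b_j\qquad(i\in S,\ j\in\bar S).
$$
*Then the following inequality is an $\mathcal E_1$-cut:*
$$
m\theta\ge\sum_{k\in K}a_k(x)+\sum_{k\in K}(\gamma_k+\bar\gamma_k)\delta_k(z).\tag{5}
$$

*Proof* Weak duality gives $v_i(\alpha_i)\ge b_i$ and $\bar v_j(\alpha_j)\ge b_j$. At every leaf, take $\beta_k=\alpha_k$ for $k\in S$ and $\bar\beta_k=\alpha_k$ for $k\in\bar S$. This proves (4) at the leaf $t=0$, where the other slopes have weight zero.

At the leaf $(i,j)$ below $t\ge1$, take also $\beta_k=\alpha_i$ for $k\in\bar S$ and $\bar\beta_k=\alpha_j$ for $k\in S$. On $\mathbb R^n\times Y_\ell$ we then have
$$
B_\ell\ge\sum_{k\in K}(1-\delta_k)a_k+t(a_i+\gamma_i)+t(a_j+\bar\gamma_j)+\sum_{k\in\bar S}\gamma_k\delta_k+\sum_{k\in S}\bar\gamma_k\delta_k.
$$
At each exchange node, let $\psi_{\nu k}=a_k+\gamma_k$ for $k\in S$ and $\psi_{\nu k}=a_k+\bar\gamma_k$ for $k\in\bar S$. Adding $M_\ell$ to the bound above gives the right-hand side of (5). $\square$

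Inequality (3) is the case in which $\gamma_j=0$ on $\bar S$, $\bar\gamma_i=0$ on $S$, and the other entries are as large as possible. Raising each $\gamma_j$ to $\min_{i\in S}(v_j(\alpha_i)-b_i-\gamma_i)\ge0$, and each $\bar\gamma_i$ likewise, gives a cut that dominates (3) and uses the same subproblems. At a fractional $z$, the best $\gamma$ and $\bar\gamma$ are the dual solutions of two transportation problems with marginals $\delta_k(z)$.

### 3.2 Strength of the exchange cuts

From now on we assume **A2**. We first describe the points that satisfy all $\mathcal T$-cuts.

Introduce variables $u_k\in\mathbb R^n$ for the products $z_kx$. If $G(x,z)$ is affine in each argument, we write $G(x,z,u)$ for the affine function obtained by this substitution. The product $\delta_k(z)x$ becomes $\hat u_k$, where $\hat u_k=u_k$ for $k\in S$ and $\hat u_k=x-u_k$ for $k\in\bar S$.

For a node $\nu$ in the subtree of $t$, let $V_\nu$ be the linear span of the vectors $(x,(z_kx)_k)$ with $x\in\mathbb R^n$ and $z\in Y_\nu$. Multiplying the equations of the affine hull of $Y_\nu$ by $x$ shows that $V_\nu$ is given by
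$$
\sum_{i\in S}\hat u_i=\sum_{j\in\bar S}\hat u_j=tx,\qquad u_k=z_kx\ \text{ whenever $z_k$ is constant on $Y_\nu$}.\tag{6}
$$
For $\lambda\in[0,1]$, let
$$\varphi_k(w,\lambda)=\min_{y\ge0}\{q_k^\top y: w\in\lambda X,\ T_kw+W_ky\ge\lambda h_k\},$$
and define $\bar\varphi_k$ in the same way from the recovery data. Then
$$
\min_w\{\varphi_k(w,\lambda)+\beta^\top w\}=\lambda v_k(\beta),\qquad \min_w\{\bar\varphi_k(w,\lambda)+\beta^\top w\}=\lambda\bar v_k(\beta).\tag{7}
$$
Let $H_\nu$ be the polyhedron of points $\xi=(x,z,u,\theta)$ with $z\in Y_\nu$, $(x,u)\in V_\nu$ and
$$
m\theta\ge\sum_{k\in K}\big(\varphi_k(x-u_k,1-z_k)+\bar\varphi_k(u_k,z_k)\big).\tag{8}
$$
On $H_\nu$ we have $x\in X$, and $x\in P_k$ if $z_k=0$. By (7), we also have $m\theta\ge B(x,z,u)$ for every $B$ of the form (2). The polyhedron of a child is contained in that of its parent.

A *representation* on $\mathcal T$ consists of a probability distribution $(\lambda_\ell)$ on the leaves and points $\xi_\ell\in H_\ell$ for the leaves of positive probability, subject to the following condition. Let $\xi_\nu\in H_\nu$ be the conditional mean of $\xi_\ell$ given that the path passes through $\nu$, and let $\lambda_{e|\nu}$ be the conditional probability of the child $e$. At every exchange node of positive probability we require
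$$
\big(\delta_k(z_\nu),\ \hat u_{\nu k}\big)=s_\nu\sum_{e\ni k}\lambda_{e|\nu}\,(1,x_e),\qquad k\in N_\nu.\tag{9}
$$
Let $Q(\mathcal T)$ be the set of means $\mathbb E(x_\ell,z_\ell,\theta_\ell)$ of representations. The walk in the proof of Theorem 1 shows that $Z\subseteq Q(\mathcal T)$.

After (9) is multiplied by the probability of $\nu$, all conditions are linear in $(\lambda_\ell,\lambda_\ell\xi_\ell)$. Since $X$ is bounded, a leaf with $\lambda_\ell=0$ can carry only a nonnegative amount of $\theta$, which may be moved to another leaf. Thus $Q(\mathcal T)$ is the projection of a linear system whose size is polynomial in the data and the size of $\mathcal T$.

**Lemma 1** *An optimality cut is a $\mathcal T$-cut if and only if it is valid for $Q(\mathcal T)$. For any point outside $Q(\mathcal T)$, a violated $\mathcal T$-cut can be found in time polynomial in the input length and the size of $\mathcal T$.*

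*Proof* Suppose that (4) holds. Then $B_\ell+M_\ell-A$ does not depend on $x$ when $z\in Y_\ell$. So the part of its linearization that involves $(x,u)$ vanishes on $V_\ell$, and $m\theta+M_\ell\ge A$ on $H_\ell$. Equations (9) give $\mathbb EM_\ell(\xi_\ell)=0$ for every representation. Hence the cut is valid for $Q(\mathcal T)$.

Conversely, suppose that the minimum of $\mathbb E[m\theta_\ell-A(x_\ell,z_\ell)]$ over representations is nonnegative. Dualize the linear form of (9), and use the multipliers as the constant terms and slopes of the functions $\psi_{\nu k}$. Linear programming duality gives a choice for which $m\theta-A+M_\ell\ge0$ on $H_\ell$ for every leaf.

Fix a leaf $\ell$. The linear program
$$
\min\ \sum_k\big(\varphi_k(w_k,1-z_k)+\bar\varphi_k(\bar w_k,z_k)\big)+(M_\ell-A)(x,z,u)
$$
over $z\in Y_\ell$, $(x,u)\in V_\ell$, $w_k=x-u_k$ and $\bar w_k=u_k$ has a value in $[0,+\infty]$. Dualize the last two families of equations with multipliers $\beta_k$ and $\bar\beta_k$. By (7), the dual function is the infimum of $(B+M_\ell-A)(x,z,u)$ over $z\in Y_\ell$ and $(x,u)\in V_\ell$. It is finite for some multipliers, because they can be chosen to cancel all terms in $x$ and $u$. By duality it is nonnegative for some multipliers, whether or not the primal is feasible. Setting $u_k=z_kx$ gives (4).

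Finally, $Q(\mathcal T)$ is the epigraph of a nonnegative polyhedral function on a polytope, and we can separate over it by linear programming. If the separating inequality does not involve $\theta$, we add a sufficiently large multiple of it to $m\theta\ge0$. $\square$

The next lemma bounds the amount by which a point of $H_\nu$ can understate its cost.

**Lemma 2** *Let $\nu$ be a node of positive probability in a representation, other than the root. Then*
$$
m\theta_\nu\ge F(x_\nu,z_\nu)-2Ls_\nu\sqrt{\rho^2-\|x_\nu\|^2}.\tag{10}
$$
*If $\nu$ is an exchange node, then also*
$$
m\theta_\nu\ge F(x_\nu,z_\nu)-2Ls_\nu\sum_e\lambda_{e|\nu}\|x_e-x_\nu\|.\tag{11}
$$

*Proof* We drop the index $\nu$. Choose $\pi_k\in\Pi_k$ and $\bar\pi_k\in\bar\Pi_k$ that attain $g_k(x)$ and $\bar f_k(x)$. Let $\beta_k=T_k^\top\pi_k$ and $\bar\beta_k=\bar T_k^\top\bar\pi_k$. Since $v_k(\beta_k)\ge\pi_k^\top h_k$ and $\bar v_k(\bar\beta_k)\ge\bar\pi_k^\top\bar h_k$,
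$$
m\theta\ge B(x,z,u)\ge F(x,z)+\sum_k(\beta_k-\bar\beta_k)^\top(u_k-z_kx)\ge F(x,z)-L\sum_{k\in N}\|\hat u_k-\delta_kx\|.
$$
The last step uses $\|u_k-z_kx\|=\|\hat u_k-\delta_kx\|$, which is zero for $k\notin N$.

At an exchange node, (9) gives $\hat u_k-\delta_kx=s\sum_{e\ni k}\lambda_{e|\nu}(x_e-x)$. Each child contains two scenarios, so (11) follows.

For (10), note that (8) forces $\hat u_k\in\delta_kX$, say $\hat u_k=\delta_kx^k$ with $x^k\in X$. If $s=0$, the sum above is zero. Otherwise, by (6), the weights $\delta_k/s$ on $S\cap N$ sum to one and give the points $x^k$ mean $x$. Their variance is at most $\rho^2-\|x\|^2$, so
$$\sum_{k\in S\cap N}\delta_k\|x^k-x\|\le s\sqrt{\rho^2-\|x\|^2}.$$
The same holds on $\bar S\cap N$. $\square$

**Theorem 2** *Let $r\ge0$, and let $A$ be affine with $A\le F$ on $X\times\mathcal Y$. Then*
$$
m\theta\ge A(x,z)-\frac{L\rho}{\sqrt{r+1}}\,\Delta(z)\tag{12}
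$$
*is an $\mathcal E_r$-cut. If recourse is complete, this applies to every valid optimality cut, and the minimum of $c^\top x+\theta$ over $Q(\mathcal E_r)$ is within $2\epsilon L\rho/\sqrt{r+1}$ of the optimal value of (1). With or without complete recourse, $Q(\mathcal E_r)=\operatorname{conv}(Z)$ for $r\ge\min(p,m-p)$.*

*Proof* By Lemma 1, it suffices to show that (12) holds at the mean of every representation on $\mathcal E_r$. As (12) is linear, we may condition on the child $t$ of the root, so that $\Delta=2t$.

Let $\nu_0,\dots,\nu_r$ be the random path that starts at this child and stays at a leaf once it reaches one. The points $x_\tau=x_{\nu_\tau}$ form a martingale in $X$. Define
$$
\sigma_\tau^2=\mathbb E\|x_{\tau+1}-x_\tau\|^2\quad(\tau<r),\qquad \sigma_r^2=\rho^2-\mathbb E\|x_r\|^2.
$$
Martingale increments are orthogonal, so these $r+1$ numbers sum to $\rho^2-\|x_0\|^2$. Hence $\sigma_\tau\le\rho/\sqrt{r+1}$ for some $\tau$.

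If $\tau=r$, apply (10) at $\nu_r$. If $\tau<r$, then $\nu_\tau$ is an exchange node or has $s_{\nu_\tau}=0$, and we apply (11) or (10), respectively. By Jensen's inequality and $s_{\nu_\tau}\le t$,
$$
\mathbb E[m\theta_{\nu_\tau}]\ge\mathbb EF(x_{\nu_\tau},z_{\nu_\tau})-2Lt\sigma_\tau .
$$
Both $F$ and $A$ are affine in $z$, so $F\ge A$ on $X\times\operatorname{conv}(\mathcal Y)$. This proves (12).

Under complete recourse, $A\le F$ on $X\times\mathcal Y$ means exactly that $m\theta\ge A$ is valid for $Z$. If $\theta^*$ is the optimal value of (1), take $A=m(\theta^*-c^\top x)$ and use $\Delta\le2p$ to obtain the bound on the gap.

If $r\ge\min(p,m-p)$, every leaf has $s_\ell=0$. Then $z$ is binary and $u_k=z_kx$ on $H_\ell$, so $H_\ell$ projects into $Z$. $\square$

Inequality (12) has the same $x$-coefficients as the original cut and agrees with it at the reference solution. In particular, it remains tight there if the original cut was tight.

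### 3.3 Separation algorithm for general recourse

When recourse is not complete, the cuts must also account for the sets $P_k$. This is the purpose of the list nodes.

*Remark 1* Make each child of the root a list node, with the scenarios sorted by nonincreasing $\min_{x\in P_k}\alpha^\top x$. If $\xi\in H_\ell$ and $z'$ is a vertex of $Y_\ell$, then $\alpha^\top x\ge\min_{x'\in P_k}\alpha^\top x'$ for every $k$ with $z'_k=0$. Hence $Q(\mathcal T)$ satisfies every inequality that is valid for this mixing set, including the feasibility cuts of [16] in direction $\alpha$.

For a general guarantee we choose the orderings adaptively. Let $(\bar x,\bar z,\bar\theta)$ be the point to be separated, let $\bar t=\Delta(\bar z)/2$, and suppose that $\bar t>0$. Give each node in the subtree of $t$ the weight $\omega=1+t/\bar t$. Every representation with mean $(\bar x,\bar z,\bar\theta)$ has $\mathbb Et=\bar t$, and thus $\mathbb E\omega=2$.

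For a tree $\mathcal T_\tau$ and trial points $\zeta_\ell\in[-\rho,\rho]^n$, one for each leaf, define
$$
\Psi_\tau=\min\mathbb E\big[\omega\|x_\ell\|^2\big],\qquad
D_\tau(\zeta)=\min\mathbb E\big[\omega\,(2\zeta_\ell^\top x_\ell-\|\zeta_\ell\|^2)\big].
$$
Both minima are over the representations on $\mathcal T_\tau$ with mean $(\bar x,\bar z,\bar\theta)$. The second expectation is concave in $\zeta$ and linear in $(\lambda_\ell,\lambda_\ell x_\ell)$, which ranges over a polytope. Its maximum over $\zeta$ is the first expectation. The minimax theorem therefore gives
$$
\max_\zeta D_\tau(\zeta)=\Psi_\tau\in[0,2\rho^2].\tag{13}
$$

**Algorithm 1:** Separation of exchange cuts of order $r$

Set $\mathcal T_0=\mathcal E_0$. For $\tau=0,\dots,r$:

1. If $(\bar x,\bar z,\bar\theta)\notin Q(\mathcal T_\tau)$, return a violated $\mathcal T_\tau$-cut.
2. If $\tau=r$ or $\bar t=0$, stop without a cut.
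3. Find $\zeta$ with $D_\tau(\zeta)\ge\Psi_\tau-2\rho^2/r$.
4. Make each leaf $\ell$ a list node, with the scenarios sorted by nonincreasing $\operatorname{dist}(\zeta_\ell,P_k)$. Make each new child $\nu$ with $s_\nu\ge1$ an exchange node. Call the resulting tree $\mathcal T_{\tau+1}$.

**Theorem 3** *For $r\ge1$, Algorithm 1 runs in time polynomial in $m^r$ and the input length. If it does not return a violated cut of order $r$, then there is a finitely supported random pair $(x,z)\in X\times\mathcal Y$ with mean $(\bar x,\bar z)$ such that*
$$
\mathbb EF(x,z)\le m\bar\theta+\frac{2L\rho}{\sqrt r}\,\Delta(\bar z),\qquad
\mathbb E\max_{k:z_k=0}\operatorname{dist}(x,P_k)\le\frac{4\rho}{\sqrt r}.\tag{14}
$$

*Proof* All the trees have order $r$, so Step 1 is polynomial by Lemma 1. In Step 3, $D_\tau$ is concave and Lipschitz on a box, and a linear program gives its value and a supergradient. The ellipsoid method [11] thus finds $\zeta$ in polynomial time. The squared distances in Step 4 are values of convex quadratic programs, which can be computed exactly in polynomial time [12]. Only orderings are carried between iterations, so encoding lengths do not accumulate.

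Suppose that no cut is returned. If $\bar t=0$, a representation on $\mathcal E_0$ is supported on the leaf $t=0$. The point then lies in $Z$, and (14) is immediate. Otherwise, (13) gives an index $\tau<r$ with $\Psi_{\tau+1}-\Psi_\tau\le2\rho^2/r$.

Take a representation on $\mathcal T_{\tau+1}$ that attains $\Psi_{\tau+1}$. Its random path passes through a leaf $\ell$ of $\mathcal T_\tau$, then through a child $\nu$ of $\ell$, and ends at a leaf $e$. Here $e=\nu$ if $s_\nu=0$. The conditional means $\xi_\ell$ form a representation on $\mathcal T_\tau$ with the same mean. Therefore
$$
\mathbb E\,\omega\|x_e-\zeta_\ell\|^2=\Psi_{\tau+1}-\mathbb E\,\omega(2\zeta_\ell^\top x_\ell-\|\zeta_\ell\|^2)\le\Psi_{\tau+1}-D_\tau(\zeta)\le\frac{4\rho^2}r.
$$
Since $x_\nu$ is the conditional mean of $x_e$, the left-hand side splits into two terms:
$$
\mathbb E\,\omega\|x_e-x_\nu\|^2+\mathbb E\,\omega\|x_\nu-\zeta_\ell\|^2\le\frac{4\rho^2}r.\tag{15}
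$$
Let $x=x_\nu$. Given $\nu$, let $z$ be a random vertex of $Y_\nu$ with mean $z_\nu$. Then $(x,z)$ has mean $(\bar x,\bar z)$.

To bound the cost, we use Lemma 2, the Cauchy–Schwarz inequality, $t\le\bar t\omega$ and (15):
$$
\mathbb EF(x,z)-m\bar\theta\le2L\,\mathbb E\big[t\|x_e-x_\nu\|\big]\le2L\sqrt{\bar t}\,\sqrt{\bar t\cdot4\rho^2/r}=\frac{2L\rho}{\sqrt r}\Delta(\bar z).
$$

To bound the infeasibility, let $k^*$ be the scenario that labels the child $\nu$. Then $x_\nu\in P_{k^*}$, and no $k$ with $z_k=0$ precedes $k^*$ in the list. For every such $k$,
$$
\operatorname{dist}(x_\nu,P_k)\le\|x_\nu-\zeta_\ell\|+\operatorname{dist}(\zeta_\ell,P_k)\le\|x_\nu-\zeta_\ell\|+\operatorname{dist}(\zeta_\ell,P_{k^*})\le2\|x_\nu-\zeta_\ell\|.
$$
As $\omega\ge1$, (15) gives the second inequality in (14). $\square$

An error bound turns approximate feasibility into exact feasibility.

**Corollary 2** *Suppose that for all $(x,z)\in X\times\mathcal Y$ there is a point of $\bigcap_{k:z_k=0}P_k$ within distance $\kappa\max_{k:z_k=0}\operatorname{dist}(x,P_k)$ of $x$. If Algorithm 1 returns no cut, then $\operatorname{conv}(Z)$ contains a point $(x',\bar z,\theta')$ with*
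$$
\|x'-\bar x\|\le\frac{4\kappa\rho}{\sqrt r},\qquad \theta'\le\bar\theta+\frac{4(\epsilon+\kappa)L\rho}{\sqrt r}.
$$
*The hypothesis holds with $\kappa=2\rho/\rho_0$ if all normal second-stage problems are feasible throughout a ball in $\mathbb R^n$ of radius $\rho_0$ with center $x^\circ\in X$.*

*Proof* Move each $x$ in Theorem 3 to a feasible point as in the hypothesis. This changes $F/m$ by at most $L$ times the distance moved. The bounds follow from (14) and $\Delta\le2p$.

For the last claim, let $\eta=\max_{k:z_k=0}\operatorname{dist}(x,P_k)$ and $\tilde x=(\rho_0x+\eta x^\circ)/(\rho_0+\eta)\in X$. If $z_k=0$, write $x=x^k+\eta w$ with $x^k\in P_k$ and $\|w\|\le1$. Then $\tilde x$ is a convex combination of $x^k$ and $x^\circ+\rho_0w$, so $\tilde x\in P_k$. Finally, $\|\tilde x-x\|\le2\rho\eta/\rho_0$. $\square$

## 4 Examples and computational limits

### 4.1 Comparison with earlier cuts

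By the *earlier cuts* we mean the following three families:

- inequality (3), for all sets $S$ and all dual extreme points;
- all Lagrangian cuts;
- the bilinear cuts of [23], with the products $z_kx$ linearized by McCormick inequalities.

The first family implies the cuts for random right-hand sides in [15, Theorem 2]. A point satisfies the last two families if (8) holds for some $u$.

Both examples below have complete recourse and no recovery, so feasibility cuts play no role. Each $f_k$ is written as $\min\{y\ge0: y\ge\text{each affine piece}\}$. At $x=0$, the right-hand side of (3) is then
$$
\sum_{i\in S}\Big((1-z_i)b_i+z_i\min_{j\in\bar S}v_j(\alpha_i)\Big).\tag{16}
$$

*Example 1* Here order one closes the whole gap, while the earlier cuts give only the trivial bound. Let $X=[-5,5]$, $c=0$, $p\ge5$ and $m\ge p+3$. Two scenarios have cost $|x-1|$, two have cost $|x+1|$, $p-1$ have constant cost $2$, and the rest have cost $0$. Every solution keeps a scenario of cost $2$ or three of the first four, so the optimal value is $2/m$.

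Consider $x=\theta=0$, with $z_k=1/4$ on the first four scenarios, $z_k=1$ on those of cost $2$, and $z_k=0$ otherwise. Inequality (8) holds with $u_k=\mp3/4$ for the costs $|x\mp1|$ and $u_k=0$ otherwise.

Any $\bar S$ contains a scenario of constant cost, so $\min_jv_j(\pm1)\le-3$. It also contains a scenario whose minimum cost is zero, so $\min_jv_j(0)=0$. For the first four scenarios, either $|\alpha_i|=1$ and $b_i\le1$, or $\alpha_i=b_i=0$. The other scenarios have $\alpha_i=0$ and $(1-z_i)b_i=0$. Hence every term of (16) is nonpositive, and the earlier cuts give the bound $0$.

Now let $S$ consist of the zero-cost scenarios and three of the first four. In $\mathcal E_1$, a leaf with $t\le1$ has $s_\ell=0$, so $m\theta\ge2$ on $H_\ell$. At a leaf with $t\ge2$, the values $1-z_k$ sum to at least one over the scenarios of cost $2$, so again $m\theta\ge2$. By Lemma 1, $m\theta\ge2$ is a cut of order one.

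*Example 2* Here the earlier cuts leave a gap of order $\epsilon L\rho$ for large $m$. Let $\epsilon\le1/2$, $X=\{x\in\mathbb R^m:\|x\|_1\le1\}$, $f_k(x)=1+x_k$ and $c=-\mathbf 1/m$. Then $L=\rho=1$. The objective equals $1-\epsilon-z^\top x/m$ when $\theta$ is minimal, so the optimal value is $1-\epsilon-1/m$.

Consider $x=0$, $z=\epsilon\mathbf 1$ and $\theta=(1-\epsilon)^2$. With $u_k=\epsilon e_k$, the right-hand side of (8) is $m(1-2\epsilon)\le m\theta$. In (16), the pair $(b_i,\alpha_i)$ is $(0,0)$ or $(1,-e_i)$, and in both cases $v_j(\alpha_i)=0$. So (16) is at most $(m-p)(1-\epsilon)=m\theta$.

The earlier cuts therefore leave a gap of at least $\epsilon(1-\epsilon)-1/m$. By Theorem 2, the $\mathcal E_r$-cuts for any single reference set leave a gap of at most $2\epsilon/\sqrt{r+1}$, for every $m$.

### 4.2 Optimality of the rate

Under complete recourse, Theorem 2 approximates (1) within $2\epsilon L\rho/\sqrt{r+1}$ in time $I^{O(r)}$, where $I$ is the input length. We show that the exponent cannot be improved by more than a constant factor.

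Gap-ETH asserts that, for some constants $\eta,\eta'>0$, no randomized algorithm distinguishes in time $O(2^{\eta n})$ between satisfiable 3-SAT formulas with $n$ variables and $O(n)$ clauses and those in which every assignment violates more than an $\eta'$ fraction of the clauses. Under this hypothesis, Chalermsook et al. [8, §5.1] prove the following. There is a constant $c_1>0$ such that, for all sufficiently large integers $a\ge b$, no algorithm distinguishes in time $O(m^{c_1b})$ between $m$-vertex graphs with clique number at least $a$ and those with clique number less than $b$.

**Proposition 1** *Assume Gap-ETH. There is a constant $c_0>0$ such that, for every sufficiently large $r$, no algorithm approximates the optimal value of (1) within $2\epsilon L\rho/\sqrt{r+1}$ in time $O(I^{c_0r})$. This holds even with complete recourse and no recovery.*

*Proof* Let $p=4\lfloor\sqrt r/32\rfloor^2\le r/256$. Given a graph on $K$ with $m>p$, let
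$$
X=\Big\{x\in[0,1]^m:\sum_kx_k\le p,\ \ x_k+x_{k'}\le1\text{ for all nonadjacent }k\ne k'\Big\}.
$$
Take $f_k(x)=x_k$ and $c=-\mathbf 1/m$. Then $L=1$, $\rho=\sqrt p$, and the optimal value is $-\max\{z^\top x/m:x\in X,\ z\in\mathcal Y\}$.

If there is a clique of size $p$, the optimal value is $-\epsilon$. In any $x\in X$, the coordinates that exceed $1/2$ form a clique. So if the clique number is less than $p/2$, then $z^\top x<3p/4$, and the optimal value exceeds $-3\epsilon/4$.

The permitted error is $2\epsilon\sqrt{p/(r+1)}<\epsilon/8$, so an algorithm as in the statement distinguishes the two cases. Since $I=O(m^4)$ and $p=\Omega(r)$, this contradicts the result of [8] with $a=p$ and $b=p/2$ when $c_0$ is small enough. $\square$

## 5 Conclusion

We have extended the optimality cut of Liu et al. [15] to a hierarchy whose first level contains and strengthens it. For equally likely scenarios and a bounded first-stage region, the hierarchy approaches the convex hull at the rate $1/\sqrt r$ under complete recourse or an error bound. In general, the same rate holds with approximate feasibility. Under Gap-ETH, the resulting trade-off between accuracy and running time is optimal up to a constant factor in the exponent.

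Our results are theoretical, and we have not tested the cuts computationally. The cuts (5) can replace (3) in an existing implementation without additional subproblems. Higher orders are expensive, and using them in practice would require growing only part of the tree. An extension to unequal scenario probabilities remains open.
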